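# Online Learning-to-Learn with Several Biases Needs Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether learning-to-learn can be done online, without storing past tasks, at no statistical cost. This is known to be possible for linear tasks whose weight vectors lie near one bias vector. We show that it is impossible in general when there are several such vectors.

We consider noiseless classification tasks in dimension $d$, each solved exactly by one of $K$ unknown biases. A meta-algorithm that stores its training data, using $\tilde O(Kd^2)$ bits, learns new tasks from $O(\log K)$ examples. For $K$ a small power of $d$, we prove that every meta-algorithm with $d^{2-\delta}$ bits and polynomially many tasks needs $K^{\Omega(1)}$ examples. To get down to $O(\log K)$ examples, it needs $d^{\Omega(\log K)}$ tasks. The result is unconditional. It allows unlimited computation, arbitrary inner algorithms and unlimited data from each training task.

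The proof extends Raz's method for memory lower bounds beyond extractors, by means of complex hypercontractivity. As a by-product, halfspaces cannot be learned agnostically under the uniform distribution with $d^{2-\delta}$ bits and a number of examples polynomial in the dimension and the inverse accuracy.

## 1 Introduction

In learning-to-learn (LTL), a meta-algorithm observes tasks from an environment and selects an inner algorithm for future tasks [1]. Classical guarantees concern batch meta-algorithms, which keep all training datasets. Gradient-based methods such as [12] instead use each task to update a parameter vector, and can then discard it.

Denevi, Ciliberto, Grazzi and Pontil [9] showed that discarding the data can be free. For linear tasks concentrated around one bias vector, their fully online method keeps $O(d)$ numbers and matches the batch guarantees up to logarithmic factors. They leave other forms of task relatedness for future work. This raises a basic question. Can a meta-algorithm always exploit the relatedness of linear tasks with memory comparable to the size of the structure it learns?

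We answer in the negative, for the model in which the single bias is replaced by $K$ biases.

**Contributions.** Our principal contribution is a lower bound for all meta-algorithms with limited memory (Thm. 6). Fix a small $\delta>0$ and let $K=\lceil d^\delta\rceil$, so that the biases consist of about $d^{1+\delta}$ numbers. The resources required for a small constant transfer risk are as follows (Cor. 7).

| Memory in bits | Training tasks | Examples for a new task |
|---|---|---|
| $\tilde O(d^{2+\delta})$ | $\tilde O(d^{1+\delta})$ | $O(\log K)$ suffice |
| $d^{2-\delta}$ | any polynomial in $d$ | $K^{\Omega(1)}$ are necessary |
| $d^{2-\delta}$ | $d^{\Omega(\log K)}$ are necessary | $O(\log K)$ |

Thus the number of examples per task jumps exponentially as the memory falls below the quadratic scale. On our environments, a meta-algorithm below this scale gains essentially nothing over independent task learning (ITL).

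Our second contribution is the method of proof. We show that a one-sided inequality on rectangles, weaker than the extractor property, implies a nearly quadratic memory bound (Prop. 4). We establish this inequality for products of halfspaces (Prop. 3). Together, these results also give memory lower bounds for two standard single-task problems (Cor. 8).

**Paper Organization.** Sec. 2 fixes the setting and Sec. 3 defines meta-algorithms with bounded memory. Sec. 4 gives the batch benchmark. Sec. 5 proves the lower bound and Sec. 6 derives its single-task consequences. Sec. 7 discusses limitations and open questions.

**Previous Work.** Online LTL guarantees for convex families appear in [9, 10, 15]. Batch guarantees for dictionaries and for clustered regression tasks appear in [17] and [16]. The memory bounds of [7] concern continual learning, where past tasks must remain solved. In LTL only future tasks matter. We know of no earlier lower bound that separates online from batch LTL through memory.

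Raz proved that learning parities needs quadratic memory or exponentially many examples [19]. His later method [20] was extended to problems given by two-source extractors [2, 14] and to distinguishing problems [13]. Our truncation argument and our use of high moments come from this line of work. Its theorems do not give superlinear bounds here, because halfspaces are poor extractors (Sec. 5.2).

The known superlinear bounds for linear prediction are of a different kind. They concern worst-case streams [8], decay with the length of the stream [5], or force at most a logarithmic factor in the accuracy [22, 18]. The bounds of [11] for hidden-direction problems constrain the product of memory and sample size.

We borrow two further ideas. Compensating biased rectangles by an auxiliary "joker" distribution is due to Chakrabarti and Regev [6], in communication complexity. Hiding a small latent variable behind a code with limited independence was used in [21] for conditional computational lower bounds.

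## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\odot$ is the coordinatewise product. Logarithms are natural unless a base is shown. On a cube $\{\pm1\}^l$, expectations and $L^r$ norms refer to the uniform measure. For functions $f,g$ and a kernel $M$, we abbreviate
$$\mathbb E[fgM]=\mathbb E_{s,z}\,[f(s)g(z)M(s,z)],$$
where $s$ and $z$ are independent and uniform.

**Assumption 1 (Bounded Inputs).** Every input is a unit vector proportional to an element of $\{-1,0,1\}^d$.

An example then occupies $O(d)$ bits. Restricting the inputs only strengthens the lower bound.

### 2.1 Single-Task Learning

A task $\mu$ is a distribution of pairs $(x,y)$ with $y\in\{\pm1\}$. We use the hinge loss, which is convex and $1$-Lipschitz. The risk of a real-valued predictor $F$ is
$$\mathcal R_\mu(F)=\mathbb E_{(x,y)\sim\mu}\max\{0,\,1-yF(x)\}.$$
A vector $h$ is identified with the predictor $\langle h,\cdot\rangle$. The zero predictor has risk $1$.

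### 2.2 Learning-to-Learn (LTL)

An environment $\rho$ is a distribution of tasks. An inner algorithm $\mathcal A$ maps a dataset $Z_n$ to a predictor, which need not be linear. Its transfer risk is
$$\mathcal E_n(\mathcal A)=\mathbb E_{\mu\sim\rho}\,\mathbb E_{Z_n\sim\mu^n}\,\mathcal R_\mu(\mathcal A(Z_n)).$$

**Assumption 2 (Several Biases).** There are vectors $h_1,\dots,h_K$ of norm at most $d$ such that $\min_j\mathcal R_\mu(h_j)=0$ for $\rho$-almost every $\mu$.

Let $\mathcal M(d,K)$ be the class of environments satisfying both assumptions. On this class, the transfer risk equals the excess transfer risk.

## 3 Meta-Algorithms with Bounded Memory

We restrict only the information carried from one task to the next.

**Definition 1 (Bounded Memory).** A *streaming algorithm with $S$ bits* has at most $2^S$ states and a fixed initial state $V_0$. On its $t$-th input it moves to
$$V_t=\Phi_t(V_{t-1},\text{input}).$$
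The maps $\Phi_t$ are arbitrary. They may depend on a random seed, which is independent of the inputs and is not charged to the memory.

A *meta-algorithm with $S$ bits* is a streaming algorithm whose inputs are independent tasks $\mu_1,\dots,\mu_T\sim\rho$. It returns an inner algorithm $\hat{\mathcal A}$ determined by $V_T$ and the seed.

The meta-algorithm receives each distribution $\mu_t$ in full, so it can draw any number of examples from it. Neither the update nor the inner algorithm is limited in time or working space. The definition therefore covers one-pass meta-training of any architecture whose parameters, optimizer state and replay buffer fit in $S$ bits.

For $K=1$, the method of [9] with a large regularization parameter keeps $O(d)$ numbers and has transfer risk $O(d/\sqrt T)$.

## 4 The Advantage of Storing the Tasks

The following benchmark is obtained by standard arguments.

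**Proposition 2 (Transfer Risk Bound for a Batch Meta-Algorithm).** There is a meta-algorithm that stores $n$ examples of each task, hence $O(nTd)$ bits, and satisfies, for every $\rho\in\mathcal M(d,K)$,
$$\mathbb E\,\mathcal E_n(\hat{\mathcal A})\le\frac{2\log_2K}{n}+O\Big(\frac{Kd\log(2nT+1)}{T}\Big).$$

**Proof.** Say that a list of $K$ vectors *covers* a dataset if some member $h$ satisfies $y\langle h,x\rangle>0$ on all its examples. The meta-algorithm selects a list covering all $T$ training datasets. Such a list exists by Asm. 2.

By Sauer's lemma, lists induce at most $\Pi=(2nT+1)^{Kd}$ covering patterns on $2T$ datasets. By the realizable bound of [4], with probability at least $1-2\Pi\,2^{-\gamma T/2}$ the selected list fails to cover a fresh dataset with probability at most $\gamma$. The expected failure probability is therefore $O(\log\Pi/T)$.

The inner algorithm runs Halving on the list. It predicts the majority sign of the vectors that have been correct so far, and it returns the classifier held before a uniformly random step. On a covered dataset, Halving makes at most $\log_2K$ mistakes. Hence the expected classification error is at most $\log_2K/n$ plus the failure probability. The hinge risk of a $\pm1$ predictor is twice its error. ∎

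## 5 The Price of Being Online

### 5.1 The Environment

Fix integers $1\le p\le N$. Let $D$ be the largest odd integer not exceeding $d/N$, and set $\bar d=ND$. We split the first $\bar d$ coordinates into $N$ blocks of length $D$.

Let $c\in\{\pm1\}^N$ be a random vector, any $p$ coordinates of which are independent fair signs. There is such a vector taking at most $2(eN/p)^p$ values. Indeed, let $2^l$ be the least power of two exceeding $\sum_{j<p}\binom{N-1}{j}$. Choose $a_1,\dots,a_N\in\mathbb F_2^l$ greedily, so that none is a sum of fewer than $p$ earlier ones. Then set $c_i=(-1)^{\langle a_i,U\rangle}$ with $U$ uniform in $\mathbb F_2^l$.

For a secret $s=(s_1,\dots,s_N)\in\{\pm1\}^{\bar d}$, the environment $\rho_s$ generates a task as follows.

1. Draw $c$ and independent uniform vectors $x_1,\dots,x_N\in\{\pm1\}^D$.
2. Set $y_i=c_i\operatorname{sgn}\langle s_i,x_i\rangle$.
3. Let $\bar x_i\in\mathbb R^d$ equal $x_i/\sqrt D$ on block $i$ and zero elsewhere. The task is the uniform distribution on the $N$ pairs $(\bar x_i,y_i)$.

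The vector $h_c=\sqrt D\,(c_1s_1,\dots,c_Ns_N)$, padded with zeros, has norm at most $d$. Since $D$ is odd,
$$y_i\langle h_c,\bar x_i\rangle=|\langle s_i,x_i\rangle|\ge1.$$
Thus, with the above choice of $c$, we have $\rho_s\in\mathcal M(d,K)$ whenever $K\ge2(eN/p)^p$.

Put $z_i=y_ix_i$ and $z=(z_1,\dots,z_N)$. Given $s$ and $c$, the pair $(z_i,y_i)$ is uniform subject to $\operatorname{sgn}\langle s_i,z_i\rangle=c_i$. So the labels are fair signs independent of $(s,c,z)$. Given $s$, the density of $z$ with respect to the uniform measure is
$$A(s,z)=\mathbb E_c\prod_{i=1}^N\big(1+c_i\operatorname{sgn}\langle s_i,z_i\rangle\big)\le2^N.\tag{1}$$

We compare two streams. In the *planted* stream, $s$ is drawn uniformly once, and the inputs are independent with density $A(s,\cdot)$. In the *null* stream, the inputs are independent and uniform.

### 5.2 Detecting the Biases

The extractor method needs $\mathbb E[fgA]\approx\mathbb Ef\,\mathbb Eg$ for all sets $f,g$ of measures $e^{-k_1}$ and $e^{-k_2}$. It then gives a memory bound of order $k_1k_2$. However, tilting $s_i$ and $z_i$ towards a common direction at these entropy costs shifts their inner product by about $\sqrt{k_1k_2}$. This biases its sign as soon as $k_1k_2$ is of order $D$.

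We use a weaker property. For $k\ge2$, let $\theta=1/(2\sqrt k)$. We say that $A$ is *$(\epsilon,k)$-dominated* if there is a random vector $\xi\in\{\pm1\}^{\bar d}$ such that, for all $f,g$ with values in $[0,1]$,
$$\mathbb E[fgA]\le\mathbb Ef\,\mathbb Eg+\epsilon\,\mathbb E[fgJ]+e^{-k},\qquad J(s,z)=\mathbb E_\xi\prod_{l=1}^{\bar d}(1+\theta\xi_ls_lz_l).\tag{2}$$
Here $l$ runs over individual coordinates. In words, on large rectangles $A$ is dominated by a source that usually emits pure noise and rarely emits a weakly correlated copy of $s$.

**Proposition 3 (Rectangle Inequality).** There is an absolute constant $C$ with the following property. Let $D\ge3$, $k\ge2$ and
$$\eta=C\Big(\sqrt{k/D}+\sqrt k\,e^{-D/(72k)}\Big).$$
If $N\eta\le1/2$ and $e(N\eta)^p\le\epsilon\le1$, then the kernel in Eq. (1) is $(\epsilon,k)$-dominated, for every $p$-wise independent $c$.

The next statement holds for an arbitrary family of densities.

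**Proposition 4 (From Rectangles to Memory).** Let $A(s,\cdot)$, $s\in\{\pm1\}^{\bar d}$, be densities on $\{\pm1\}^{\bar d}$ bounded by $e^N$, with $N\ge1$. Suppose that $A$ is $(\epsilon,k)$-dominated and $4N\le k\le\bar d$. Let $m=\lfloor k^3/(256\bar d^2)\rfloor$ and assume
$$m\ge1,\qquad T\epsilon\le e^{-2},\qquad S+(\bar d+1)\log(m+1)\le\frac{km}{8N}.\tag{3}$$
Then, for every streaming algorithm with $S$ bits, the laws of $V_T$ under the planted and null streams have total variation distance at most
$$T\epsilon+5T^2e^{-m/2}.$$

The proofs are given in App. B and App. C. We now choose the parameters.

**Corollary 5 (Indistinguishability).** For every $\delta\in(0,1)$ there is $d_0$ such that the following holds. Let $d\ge d_0$, $\kappa=d^{\delta/30}$ and $1\le p\le N\le\kappa$. A streaming algorithm with $d^{2-\delta}$ bits and at most $2\kappa^{p-1}$ inputs distinguishes the two streams of Sec. 5.1 with advantage at most $3/\kappa$.

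**Proof.** Take $k=d/\kappa^6$. All inequalities below hold for $d\ge d_0(\delta)$.

We have $4N\le k\le\bar d$ and $D/k\ge\kappa^5/2$, so $N\eta\le1/(e\kappa)$. Hence Prop. 3 applies with $\epsilon=\kappa^{-p}$, and $T\epsilon\le2/\kappa$.

Next, $m\ge d/(512\kappa^{18})\ge\kappa^{12}/512$. It follows that
$$\frac{km}{8N}\ge\frac{d^2}{4096\,\kappa^{25}}\ge2d^{2-\delta},$$
and Eq. (3) holds. Finally, $\log T\le\log 2+\kappa\log\kappa$ gives $5T^2e^{-m/2}\le1/\kappa$. The claim follows from Prop. 4. ∎

### 5.3 Statistical Analysis of the Meta-Algorithm

**Theorem 6 (Transfer Risk Lower Bound under Bounded Memory).** Let $\delta\in(0,1)$, $d\ge d_0(\delta)$ and $\kappa=d^{\delta/30}$. Let $1\le p\le N\le\kappa$ and $K\ge2(eN/p)^p$. Consider any meta-algorithm with $d^{2-\delta}$ bits that observes $T\le\kappa^{p-1}$ tasks. For every $n$ there is $\rho\in\mathcal M(d,K)$ such that
$$\mathbb E\,\mathcal E_n(\hat{\mathcal A})\ge\Big(1-\frac1N\Big)^n-\frac6\kappa.$$

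**Proof.** We build a streaming algorithm with $T+1$ inputs. It turns each input $z$ into a task by drawing fair signs $y_i$, setting $x_i=y_iz_i$ and applying step 3 of Sec. 5.1. It passes the first $T$ tasks to the meta-algorithm.

From the last task it draws a dataset $Z_n$ and a test example $(x,y)$. Let $\hat y$ be the prediction of $\hat{\mathcal A}(Z_n)$ at $x$, clipped to $[-1,1]$. The algorithm outputs a random bit with mean $(1-y\hat y)/2$. Note that $1-y\hat y$ is at most the hinge loss of the unclipped prediction.

Under the null stream, all the vectors $x_i$ and labels $y_i$ are independent and uniform. With probability $(1-1/N)^n$, the index of the test example does not occur in $Z_n$. In that case $y$ is independent of $\hat y$. Hence
$$\mathbb E[1-y\hat y]\ge(1-1/N)^n.$$

Under the planted stream, the tasks are independent draws from $\rho_s$. By Cor. 5, the expectation of $1-y\hat y$ changes by at most $6/\kappa$. So the bound holds on average over $s$, and therefore for some $s$. ∎

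The inputs of a task are orthonormal. ITL thus attains risk exactly $(1-1/N)^n$, by returning the sum of $y_i\bar x_i$ over the distinct observed examples. By Thm. 6, the training tasks improve on this by at most $6/\kappa$.

**Corollary 7 (Batch versus Online).** Fix $\delta\in(0,1)$ and $a\ge1$, and let $K=\lceil d^\delta\rceil$. There is $\gamma=\gamma(a,\delta)>0$ such that the following holds on $\mathcal M(d,K)$ for all large $d$.

1. **Batch.** Transfer risk $0.1$ is attained with $n=O(\log K)$, $T=O(Kd\log d)$ and $O(Kd^2\log^2d)$ bits.
2. **Polynomially many tasks.** With $d^{2-\delta}$ bits, $T\le d^a$ and $n\le K^\gamma$, the worst-case transfer risk is at least $0.9$.
3. **Few examples.** With $d^{2-\delta}$ bits, $n\le a\log K$ and $T\le d^{\gamma\log K}$, the worst-case transfer risk is at least $0.9$.

**Proof.** The first statement is Prop. 2.

For the second, apply Thm. 6 with $p=\lceil30a/\delta\rceil+1$ and $N=\lfloor K^{1/(2p)}\rfloor$.

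For the third, take $N=\lceil20a\log K\rceil$ and $p=\lfloor\gamma'\log K\rfloor$, where $\gamma'=\gamma'(a)>0$ is small enough that $(eN/p)^p\le\sqrt K$.

In both cases, a small $\gamma$ gives $T\le\kappa^{p-1}$ and $n\le N/20$. The risk is then at least $0.95-6/\kappa$. ∎

**Remark 1 (An Exponential Gap in the Number of Tasks).** The family $\{\rho_s\}$ has at most $2^d$ members. Restricting the proof of Prop. 2 to their lists replaces its second term by $O(d/T)$, whatever $K$ is. Take $N=\lfloor\kappa\rfloor$, $p=\lfloor\sqrt N\rfloor$ and $n=\lfloor N/20\rfloor$. On this family, a batch method reaches risk $0.1$ from $O(d)$ tasks. With $d^{2-\delta}$ bits, risk below $0.9$ requires $\exp(d^{\Omega(\delta)})$ tasks.

## 6 Consequences for Single-Task Learning

Here the learner is a streaming algorithm that reads labeled examples with $x$ uniform on $\{\pm1\}^d$. It may output any classifier. Both problems below can be solved to constant accuracy from $O(d)$ stored examples, that is, with $O(d^2)$ bits.

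**Corollary 8 (Halfspaces).** Fix $\delta\in(0,1)$, let $d$ be large, and consider learners with $d^{2-\delta}$ bits.

1. Let $2\le N\le\kappa$. Given at most $\kappa^{N-2}$ examples, every learner has expected error at least $1/2-3/\kappa$ on some product of $N$ halfspaces.
2. For every $a\ge1$ there is $\gamma>0$, independent of $d$, such that no learner with $d^a$ examples agnostically learns halfspaces to expected excess error less than $\gamma$.

**Proof.** Let $F_s(x)=\prod_i\operatorname{sgn}\langle s_i,x_i\rangle$. Take $c$ uniform subject to $\prod_ic_i=1$. Then $p=N-1$ and $A(s,z)=1+F_s(z)$.

Given $z$, draw a fair sign $y$ and set $x=(yz_1,z_2,\dots,z_N)$, padded with fair signs. In both streams $x$ is uniform. In the planted stream $y=F_s(x)$, while in the null stream $y$ is independent of $x$. Testing the classifier on one further example and applying Cor. 5 proves the first statement.

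For the second, fix an odd $N\ge30a/\delta+2$, and let $G_1,\dots,G_N$ be independent standard Gaussians. By the central limit theorem, the correlation $\mathbb E[F_s(x)\operatorname{sgn}\langle s,x\rangle]$, which does not depend on $s$, converges to
$$\gamma_N=\mathbb E\Big[\operatorname{sgn}\Big(\sum_iG_i\Big)\prod_i\operatorname{sgn}G_i\Big]=\pm\frac2\pi\int_0^\infty\frac{\big(\mathbb E\sin(t|G_1|)\big)^N}{t}\,dt.$$
The last equality uses $\operatorname{sgn}X=\frac2\pi\int_0^\infty\frac{\sin(tX)}{t}dt$. We have
$$\mathbb E\sin(t|G_1|)=\sqrt{2/\pi}\,e^{-t^2/2}\int_0^te^{u^2/2}du>0,$$
so $\gamma_N\ne0$. For large $d$, one of the halfspaces $\pm\operatorname{sgn}\langle s,\cdot\rangle$ therefore has error at most $1/2-|\gamma_N|/3$. By the first statement, we may take $\gamma=|\gamma_N|/4$. ∎

## 7 Conclusion and Future Work

We have shown that the agreement between online and batch LTL, established in [9] for one bias, fails for several biases. The failure is exponential in the number of examples per task, and it persists up to nearly quadratic memory.

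Three questions remain open. First, our tasks have their own input distributions, as [9] allows, and the theorem does not cover a shared input distribution. Second, we do not know whether $d^{O(\log K)}$ tasks suffice with small memory on all of $\mathcal M(d,K)$. Third, the batch method of Sec. 4 is not computationally efficient, and it would be useful to know when efficient methods benefit from storing tasks.

# Appendix

App. A collects facts on noise operators with a complex parameter. App. B uses them to prove Prop. 3. App. C proves Prop. 4 and can be read on its own. We write $\mathrm i$ for the imaginary unit.

## A Basic Facts on Complex Noise Operators

For $1\le r\le2$, let $r'$ be the conjugate exponent. For a complex kernel $M$ on a cube, let $\|M\|_{r\to r'}$ be the norm of the map $f\mapsto\mathbb E_s[M(s,\cdot)f(s)]$ between the complex spaces $L^r$ and $L^{r'}$. By Hölder's inequality,
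$$|\mathbb E[fgM]|\le\|M\|_{r\to r'}\|f\|_r\|g\|_r.$$

**Lemma 9 (See [3, Lemmas 1 and 2]).** Let $1<r\le2$. On one coordinate, $\|1+\mathrm i\tau sz\|_{r\to r'}\le1$ for all real $|\tau|\le\sqrt{r-1}$. Moreover, the $r\to r'$ norm of a tensor product is at most the product of the norms.

Beckner treats $\tau=\sqrt{r-1}$. The other values follow by symmetry and convexity.

From now on, $r=k/(k-1)$, so that $r'=k$. Recall that $\theta=1/(2\sqrt k)$.

**Lemma 10.** For $\phi\in[0,\pi/2]$, on one coordinate,
$$\|e^{\pm\mathrm i\phi sz}\|_{r\to r'}\le\nu(\phi):=\exp\Big(-\tfrac12\min\{\sin^2\phi,\ \cos^2\phi,\ 1/k\}\Big).$$

**Proof.** By symmetry, the sign in the exponent is irrelevant. We have $e^{\mathrm i\phi sz}=\mathrm isz\,e^{-\mathrm i(\pi/2-\phi)sz}$, and multiplication by $s$ or $z$ is an isometry. The case $\phi=0$ is trivial, so we may assume $0<\phi\le\pi/4$.

Let $r_1=1+\tan^2\phi$, so that $r_1'=1/\sin^2\phi$. Since $e^{\mathrm i\phi sz}=\cos\phi\,(1+\mathrm i\tan\phi\,sz)$, Lemma 9 bounds its $r_1\to r_1'$ norm by $\cos\phi\le e^{-\sin^2\phi/2}$.

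If $\sin^2\phi\le1/k$, then $r_1\le r$, and the claim follows from the monotonicity of norms. Otherwise we interpolate with the $1\to\infty$ norm, which equals $1$. The Riesz–Thorin theorem gives the bound
$$\big(e^{-\sin^2\phi/2}\big)^{1/(k\sin^2\phi)}=e^{-1/(2k)}.\qquad∎$$

**Definition 11 (Tame Kernels).** A kernel is *tame* if it is a tensor product of one-coordinate kernels of the form
$$|a_l|\,(1+\sigma_ls_lz_l)+(1-|a_l|)\,M_l(s_l,z_l),$$
where $a_l\in[-\theta,\theta]$, the sign $\sigma_l\in\{\pm1\}$ satisfies $a_l=\sigma_l|a_l|$, and $\|M_l\|_{r\to r'}\le1$.

We use three examples.

- The constant kernel $1$ is tame.
- By Lemma 10, the kernel $\nu(\phi)^{-D}e^{\pm\mathrm i\phi\langle s,z\rangle}$ on $D$ coordinates is tame, with all $a_l=0$.
- The kernel $P_\zeta=\prod_l(1+\zeta s_lz_l)$ is tame for every complex $\zeta$ with $|\zeta|\le\theta$. Indeed, take $a_l=\operatorname{Re}\zeta$ and $M_l=1+\mathrm i\tau s_lz_l$ with $\tau=\operatorname{Im}\zeta/(1-|a_l|)$. Then $|\tau|\le2\theta\le\sqrt{r-1}$, and Lemma 9 applies.

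The next lemma controls a tame kernel by a real noise kernel.

**Lemma 12.** If $M$ is tame with parameters $(a_l)$, then for all $f,g\ge0$,
$$|\mathbb E[fgM]|\le\Big(\mathbb E\Big[f^rg^r\prod_l(1+a_ls_lz_l)\Big]\Big)^{1/r}.$$

**Proof.** Let the random set $I$ contain each coordinate $l$ independently with probability $|a_l|$. Then
$$M=\mathbb E_I\prod_{l\in I}(1+\sigma_ls_lz_l)\prod_{l\notin I}M_l.$$
The first product is the density of the coupling $z_I=\sigma_I\odot s_I$. We condition on $I$ and $s_I$, and apply the tensorization statement of Lemma 9 to the remaining coordinates. This gives
$$|\mathbb E[fgM]|\le\mathbb E_{I,s_I}\big[\|f(s_I,\cdot)\|_r\,\|g(\sigma_I\odot s_I,\cdot)\|_r\big].$$
By Jensen's inequality, the $r$-th power of the right side is at most
$$\mathbb E_I\,\mathbb E\Big[f^rg^r\prod_{l\in I}(1+\sigma_ls_lz_l)\Big].$$
Averaging over $I$ proves the claim. ∎

## B Proof of Prop. 3

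We say that a kernel has *weight at most $\eta$* if it is the integral of tame kernels against a complex measure of total variation at most $\eta$. Weights add under sums and multiply under tensor products.

**Lemma 13 (Halfspaces Have Small Weight).** For odd $D\ge3$, the kernel $\operatorname{sgn}\langle s,z\rangle$ on $\{\pm1\}^D$ has weight at most
$$\eta=C\Big(\sqrt{k/D}+\sqrt k\,e^{-D/(72k)}\Big).$$

**Proof.** Since $\langle s,z\rangle$ is an odd integer, integrating the Dirichlet kernel gives
$$\operatorname{sgn}\langle s,z\rangle=\frac2\pi\int_0^{\pi/2}\frac{\sin(\phi\langle s,z\rangle)}{\sin\phi}\,d\phi.$$
Define $\phi_0$ by $\tan\phi_0=\theta/2$. We split the integral into three ranges.

*Range $[0,\phi_0]$.* Let $\tau=\tan\phi\le\theta/2$. The kernel $P_\zeta$ is a polynomial in $\zeta$, so Cauchy's formula gives
$$\sin(\phi\langle s,z\rangle)=\cos^D\!\phi\;\frac{P_{\mathrm i\tau}-P_{-\mathrm i\tau}}{2\mathrm i}=\frac{\cos^D\!\phi}{2\pi\mathrm i}\oint_{|\zeta|=\theta}P_\zeta\,\frac{\tau}{\zeta^2+\tau^2}\,d\zeta.$$
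This kernel has weight at most $4\tau\cos^D\!\phi/(3\theta)$. Using $\cos\phi\le e^{-\phi^2/2}$, the range contributes at most
$$\frac{8}{3\pi\theta}\int_0^{\phi_0}\cos^{D-1}\!\phi\,d\phi=O\big(\sqrt{k/D}\big).$$

In the other two ranges, we use that $\sin(\phi\langle s,z\rangle)$ has weight at most $\nu(\phi)^D$.

*Range $[\phi_0,\pi/4]$.* Here $\sin\phi\ge\theta/3=1/(6\sqrt k)$, so $\nu(\phi)^D\le e^{-D/(72k)}$. The contribution is $O(\sqrt k\,e^{-D/(72k)})$.

*Range $[\pi/4,\pi/2]$.* Here $\sin\phi\ge1/\sqrt2$ and $\nu(\phi)^D\le e^{-D/(2k)}+e^{-D\cos^2\phi/2}$. The contribution is $O(e^{-D/(2k)}+D^{-1/2})$. ∎

**Proof of Prop. 3.** Expanding Eq. (1) and using $p$-wise independence, we get
$$A-1=\sum_{I\subseteq[N],\ |I|>p}\mathbb E\Big[\prod_{i\in I}c_i\Big]\prod_{i\in I}\operatorname{sgn}\langle s_i,z_i\rangle.$$
By Lemma 13, this kernel has weight at most $\sum_{j>p}(N\eta)^j\le(N\eta)^p$.

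If the representing measure vanishes, there is nothing to prove. Otherwise, draw a tame kernel from its normalized total variation, and let $(a_l)$ be the parameters of that kernel. Given these, draw independent signs $\xi_l$ with means $a_l/\theta$. The kernel in Eq. (2) is then
$$J=\mathbb E_a\prod_l(1+a_ls_lz_l).$$

Let $f,g$ take values in $[0,1]$, and put $X=\mathbb E[fgJ]$. Lemma 12, the bound $f^rg^r\le fg$ and Jensen's inequality give
$$\mathbb E[fg(A-1)]\le(N\eta)^pX^{1-1/k}.$$
Treating the cases $X\ge e^{-k}$ and $X<e^{-k}$ separately shows that $X^{1-1/k}\le e(X+e^{-k})$. Since $e(N\eta)^p\le\epsilon\le1$, Eq. (2) follows. ∎

## C Proof of Prop. 4

By averaging over the seed, we may assume that the algorithm is deterministic. Set
$$q=\frac{k}{2N}\ge2,\qquad b=1-\frac1q,\qquad B=e^{k/4}.$$
Since $k\le\bar d$, we have $m\le k/256$.

### C.1 One Step of the Stream

We first turn Eq. (2) into an inequality that remains useful when $g$ is very small.

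**Lemma 14.** For all $f,g\ge0$,
$$\mathbb E[fgA]\le\big(\mathbb Ef+e^{-k/2}\|f\|_\infty\big)\,\|g\|_{1/b}+\epsilon\,\mathbb E[fgJ].$$

**Proof.** Write $Af(z)=\mathbb E_s[A(s,z)f(s)]$, and define $Jf$ in the same way. Let
$$\Delta=(Af-\mathbb Ef-\epsilon Jf)_+.$$
Applying Eq. (2) to $f/\|f\|_\infty$ and the indicator of $\{\Delta>0\}$ gives $\mathbb E\Delta\le e^{-k}\|f\|_\infty$.

Since $A\le e^N$, we have $\mathbb Ef+\Delta\le e^N\mathbb Ef$. By the mean value theorem and Bernoulli's inequality,
$$\mathbb E(\mathbb Ef+\Delta)^q\le(\mathbb Ef)^q+q\,(e^N\mathbb Ef)^{q-1}\,\mathbb E\Delta\le\big(\mathbb Ef+e^{Nq}\,\mathbb E\Delta\big)^q.$$
Here $e^{Nq}=e^{k/2}$. We conclude from $Af\le\mathbb Ef+\Delta+\epsilon Jf$ and Hölder's inequality with exponents $q$ and $1/b$. ∎

### C.2 The Truncated Process

We stop the planted process as soon as its state makes the true secret too likely. Let $\tilde\alpha_{0,v}(s)=\mathbf 1\{v=V_0\}$, and define recursively
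$$G_{t,v}=\{s:\ \tilde\alpha_{t,v}(s)>B\,\mathbb E\tilde\alpha_{t,v}\},\qquad\alpha_{t,v}=\tilde\alpha_{t,v}\,(1-\mathbf 1_{G_{t,v}}),$$
$$\tilde\alpha_{t,v'}(s)=\sum_v\alpha_{t-1,v}(s)\,\mathbb E_z\big[A(s,z)\,\mathbf 1\{\Phi_t(v,z)=v'\}\big].\tag{4}$$
Thus $\alpha_{t,v}(s)$ is the probability, given $s$, of being in state $v$ at time $t$ without having been stopped. From the definitions and Markov's inequality,
$$\sum_v\alpha_{t,v}(s)\le1,\qquad\sum_v\|\alpha_{t,v}\|_\infty\le B,\qquad\mathbb E\mathbf 1_{G_{t,v}}\le\frac1B.\tag{5}$$

### C.3 Main Inequality on the Stopping Probability

Fix $\tau\in[T]$. For $0\le t\le\tau$ and a state $v$, consider the following auxiliary experiment.

1. Start the algorithm in state $v$ at time $t$, and feed it uniform inputs up to time $\tau$.
2. Mark each of these inputs independently with probability $\epsilon/(1+\epsilon)$.
3. For each marked input $z$, form $\omega=\xi\odot z$ with a fresh copy of $\xi$.

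The *outcome* is $o=(v^\star,j,u)$. Here $v^\star$ is the state at time $\tau$, $j$ is the number of marks, and $u$ is the sum of the vectors $\omega$. Let $\beta_{t,v}$ be the law of the outcome.

Given $j$, the vectors $\omega$ are independent and uniform. In particular, the law $\pi_t$ of $(j,u)$ does not depend on $v$. Define
$$\Lambda_{j,u}(s)=\prod_\omega\prod_l(1+\theta\omega_ls_l)=\prod_l(1+\theta s_l)^{(j+u_l)/2}(1-\theta s_l)^{(j-u_l)/2},$$
$$\psi_o=\Lambda_{j,u}\,\mathbf 1_{G_{\tau,v^\star}}.$$
The function $\Lambda_{j,u}$ depends on the marked inputs only through $(j,u)$, which keeps the number of outcomes small. The memory bound is used only in the next lemma.

**Lemma 15.** For every law $\beta$ of outcomes whose $(j,u)$-marginal is $\pi_t$,
$$\sum_{o:\,j\le m}\beta(o)^b\,\|\Lambda_{j,u}\|_\infty\le e^{k/8}.\tag{6}$$
Moreover,
$$\sum_v\sum_{o:\,j=m}\beta_{t,v}(o)^b\,\mathbb E[\alpha_{t,v}\psi_o]\le e^{-m/2}.\tag{7}$$

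**Proof.** Suppose that $Y\ge0$ is supported on at most $\Omega$ points. Since $1/b\le2$, Hölder's inequality gives
$$\sum_o\beta(o)^bY(o)\le\Omega^{1/q}\big(\mathbb E_\beta Y^{1/b}\big)^b\le\Omega^{1/q}\big(\mathbb E_\beta Y^2\big)^{1/2}.\tag{8}$$
There are at most $\Omega=2^S(m+1)^{\bar d+1}$ outcomes with $j\le m$. By Eq. (3), $\Omega^{1/q}\le e^{m/4}$.

We first prove Eq. (6). We have $\|\Lambda_{j,u}\|_\infty\le\exp(\theta\sum_l|u_l|)$. Given $j$, the sum $\sum_l|u_l|$ has mean at most $\bar d\sqrt j$. It is a function of $\bar dj$ independent signs, each of which changes it by at most $2$. For $j\le m$, the bounded differences inequality therefore yields
$$\mathbb E\big[\|\Lambda_{j,u}\|_\infty^2\,\big|\,j\big]\le\exp\big(2\theta\bar d\sqrt j+2\theta^2\bar dj\big)\le\exp\big(4\theta\bar d\sqrt m\big)\le e^{k/8}.$$
We used $\theta\sqrt m\le1$ and the definition of $m$. By Eq. (8), the left side of Eq. (6) is at most $e^{m/4+k/16}\le e^{k/8}$.

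We now prove Eq. (7). For each $v$ and $u$, concavity gives
$$\sum_{v^\star}\beta_{t,v}(v^\star,m,u)^b\le2^{S/q}\,\pi_t(m,u)^b.$$
We combine this with $\psi_o\le\Lambda_{m,u}$, the first bound in Eq. (5), and Eq. (8) applied to $\pi_t$. The left side of Eq. (7) is then at most
$$2^{S/q}\sum_u\pi_t(m,u)^b\,\mathbb E_s\Lambda_{m,u}\le e^{m/4}\Big(\mathbb P(j=m)\;\mathbb E\big[(\mathbb E_s\Lambda_{m,u})^2\,\big|\,j=m\big]\Big)^{1/2}.$$
Now $\mathbb P(j=m)\le(T\epsilon)^m\le e^{-2m}$. With $s'$ an independent copy of $s$, the conditional expectation equals
$$\mathbb E_{s,s'}\prod_l(1+\theta^2s_ls'_l)^m\le\cosh(\theta^2m)^{\bar d}\le\exp\Big(\frac{\bar dm^2}{32k^2}\Big)\le e^{m/32},$$
because $\bar dm\le k^2$. The total is at most $e^{m/4-m+m/64}\le e^{-m/2}$. ∎

**Lemma 16.** The planted process is stopped at time $\tau$ with probability at most $4Te^{-m/2}$.

**Proof.** For $0\le t\le\tau$, define the potential
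$$H_t=\sum_v\sum_{o:\,j<m}\beta_{t,v}(o)^b\,\mathbb E[\tilde\alpha_{t,v}\psi_o].$$
The law $\beta_{\tau,v}$ is the point mass at $(v,0,0)$. Hence $H_\tau$ is exactly the probability of stopping at time $\tau$. At the other end, Eqs. (5) and (6) give $H_0\le e^{k/8}/B=e^{-k/8}$.

We now compare $H_t$ with $H_{t-1}$. By Eq. (4),
$$H_t=\sum_v\sum_{o:\,j<m}\mathbb E[f_{v,o}\,g_{v,o}\,A],\qquad f_{v,o}=\alpha_{t-1,v}\psi_o,\qquad g_{v,o}(z)=\beta_{t,\Phi_t(v,z)}(o)^b.$$
We apply Lemma 14 to each term.

For $o=(v^\star,j,u)$, write $o\pm\omega=(v^\star,j\pm1,u\pm\omega)$, and give impossible outcomes probability zero. Consider the experiment started from $v$ at time $t-1$. Its laws, conditional on the first input being unmarked or marked, are respectively
$$\beta^0_v(o)=\mathbb E_z\,\beta_{t,\Phi_t(v,z)}(o),\qquad\beta^1_v(o)=\mathbb E_{z,\xi}\,\beta_{t,\Phi_t(v,z)}(o-\xi\odot z).$$
The first formula says that $\|g_{v,o}\|_{1/b}=\beta^0_v(o)^b$.

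For the term involving $J$, observe that
$$f_{v,o}(s)\prod_l(1+\theta\xi_lz_ls_l)=f_{v,\,o+\xi\odot z}(s).$$
Changing the summation variable and applying Jensen's inequality, we obtain
$$\sum_{o:\,j<m}\mathbb E[f_{v,o}\,g_{v,o}\,J]=\sum_{o:\,j\le m}\mathbb Ef_{v,o}\;\mathbb E_{z,\xi}\big[\beta_{t,\Phi_t(v,z)}(o-\xi\odot z)^b\big]\le\sum_{o:\,j\le m}\beta^1_v(o)^b\,\mathbb Ef_{v,o}.$$
Lemma 14 therefore gives $H_t\le\mathrm{(I)}+\mathrm{(II)}$, where
$$\mathrm{(I)}=\sum_v\sum_{o:\,j\le m}\big(\beta^0_v(o)^b+\epsilon\beta^1_v(o)^b\big)\,\mathbb Ef_{v,o},$$
$$\mathrm{(II)}=e^{-k/2}\sum_v\|\alpha_{t-1,v}\|_\infty\sum_{o:\,j<m}\beta^0_v(o)^b\,\|\Lambda_{j,u}\|_\infty.$$

We have $\beta_{t-1,v}=(\beta_v^0+\epsilon\beta_v^1)/(1+\epsilon)$. By concavity, the bracket in (I) is at most $(1+\epsilon)\beta_{t-1,v}(o)^b$. We use $\alpha\le\tilde\alpha$ for the outcomes with $j<m$, and Eq. (7) for those with $j=m$. This gives
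$$\mathrm{(I)}\le(1+\epsilon)\big(H_{t-1}+e^{-m/2}\big).$$
The law $\beta^0_v$ has marginal $\pi_t$. So Eqs. (5) and (6) give
$$\mathrm{(II)}\le e^{-k/2}\,B\,e^{k/8}=e^{-k/8}.$$

Since $e^{-k/8}\le e^{-m/2}$, iterating from $t=1$ to $\tau$ yields
$$H_\tau\le(1+\epsilon)^T(2T+1)\,e^{-m/2}\le4Te^{-m/2}.\qquad∎$$

### C.4 Conclusion of the Proof

Let $E$ be a set of states. Let $\varphi_t(v)$ be the probability, under the null stream, of ending in $E$ when starting from $v$ at time $t$. Put
$$L_t=\sum_v\varphi_t(v)\,\mathbb E\alpha_{t,v}.$$
Then $L_0$ is the null probability that $V_T\in E$. Likewise, $L_T$ is the planted probability that $V_T\in E$ and the process is never stopped.

We apply Eq. (2) to $f=\alpha_{t-1,v}/\|\alpha_{t-1,v}\|_\infty$ and $g(z)=\varphi_t(\Phi_t(v,z))$, for which $\mathbb Eg=\varphi_{t-1}(v)$. Since $\mathbb E_zJ(s,z)=1$, Eqs. (4) and (5) give
$$L_t\le\sum_v\Big(\varphi_{t-1}(v)\,\mathbb E\alpha_{t-1,v}+\epsilon\,\mathbb E\alpha_{t-1,v}+e^{-k}\|\alpha_{t-1,v}\|_\infty\Big)\le L_{t-1}+\epsilon+e^{-3k/4}.$$
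By Lemma 16, the total probability of stopping is at most $4T^2e^{-m/2}$. Hence
$$\mathbb P_{\rm planted}(V_T\in E)-\mathbb P_{\rm null}(V_T\in E)\le T\epsilon+Te^{-3k/4}+4T^2e^{-m/2}\le T\epsilon+5T^2e^{-m/2}.$$
Since $E$ was arbitrary, Prop. 4 follows. ∎
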